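# Planar Thermodynamic Networks with Boundary Contacts: A Braid Obstruction to Monotone Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thermodynamic networks without negative differential conductance (NDC) compute only monotone functions. We show that on a single layer they cannot even compute all of those. We consider networks drawn in a disc without crossings, with the output and all clamped reservoirs on the boundary. If there is no NDC and the inputs are numbered along the boundary, then the stable steady states miss the monotone polynomial $x_1x_4+x_2x_5+x_3/2$ by at least $1/4$. This holds for every network size and every choice of transport laws. A symmetric monotone function has the same gap for every ordering of the inputs. The proof uses charge conservation to turn five steady states into a braid. In the other direction, with freely designed transport laws, the same geometry admits approximation of every continuous monotone function of three inputs without NDC, and of every continuous function of $d$ inputs with $d$ NDC channels. The case of four inputs without NDC remains open.

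## I. Introduction

A device that computes by relaxation is constrained both by its components and by the space it occupies. Channels patterned in a single layer cannot cross, and contacts reach that layer from its edge. One might expect such restrictions to cost only extra components. We show that they can make a computation impossible at any size.

Lipka-Bartosik *et al.* [1] introduced thermodynamic networks, in which reservoirs exchange a conserved charge and the result is read from a steady state. They showed that *cooperative* networks, those without NDC, compute only monotone functions, and that suitable NDC channels give universal approximation. They also proposed cooperative networks for tasks in which monotonicity is wanted. Related results cover resistive networks with amplifiers [2], monotone shift-equivariant functions in resistive networks without amplifiers [3], and monotone neural networks [4]. All of these allow arbitrary wiring.

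Two kinds of planar obstruction are known. McColl [5] and Beynon and Buckle [6] showed that some monotone Boolean functions, including threshold functions, have no planar acyclic AND/OR circuit. This does not carry over to analog networks, where a planar star of resistors followed by a threshold readout computes any monotone threshold function. Planar linear networks obey sign conditions on minors of their response matrices [7, 8], and nonlinear planar resistor networks have been studied through their inverse problem [9]. For a single output potential, however, a star already realizes every weighted average of the inputs. We know of no earlier planar obstruction for one output that allows real-valued signals, arbitrary monotone laws and feedback.

In this work, we give such an obstruction. Our central result is an inequality among five steady states of any planar cooperative network with boundary contacts. It involves no conductance, no energy scale and no bound on the size. In this geometry NDC is therefore needed even for monotone targets.

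The method is topological. Charge conservation provides a stream function on the faces of the network, as in the classical theory of planar circuits [10]. Together with the potential, it turns each steady state into a complex-valued function on the disc. Cooperativity then forces any two such functions to meet only with positive index. The idea of constraining braids through positive intersections comes from Rudolph's quasipositive braids [11] and from the braid theory of parabolic and Cauchy–Riemann equations [12, 13]. What we add is its form for transport networks and a five-strand configuration that violates it.

We complement the bound with three constructions. They show that the obstruction is absent for three inputs, that $d$ NDC channels remove it for $d$ inputs, and that the inequality can fail if one reference reservoir lies inside the disc.

## II. Planar thermodynamic networks

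### A. Dynamics and layout

We use the model of Ref. [1]. Each node $\alpha$ of a finite graph has a potential $\mu_\alpha$. Each channel carries a current $I_{\alpha\beta}(\mu_\alpha,\mu_\beta)=-I_{\beta\alpha}(\mu_\beta,\mu_\alpha)$, given by a locally Lipschitz law. Input nodes are clamped at $x_1,\dots,x_d$, and any number of *reference* nodes are clamped at constants. The other nodes, including the output $o$, obey

$$C_\alpha\dot\mu_\alpha=-\sum_\beta I_{\alpha\beta}(\mu_\alpha,\mu_\beta). \tag{1}$$

The capacity $C_\alpha>0$ may depend smoothly on $\mu_\alpha$.

A channel is *cooperative* if $I_{\alpha\beta}$ is nondecreasing in $\mu_\alpha$ and nonincreasing in $\mu_\beta$. Otherwise we call it an *NDC channel*. A network is cooperative if all its channels are, including those attached to clamped nodes. Examples from Ref. [1] are quantum dots with fixed levels and Michaelis–Menten reactions without substrate inhibition.

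The result of the computation is $N(x)=R(\mu_o^\star(x))$. Here $\mu^\star(x)$ is an asymptotically stable steady state and $R$ is any nondecreasing readout. This includes the rescaled readout of Ref. [1], with arbitrarily large gain.

Throughout, **planar** means that the network is drawn in a closed disc without crossings, with the inputs, the references and the output on the boundary circle. These nodes are the *contacts*. We number the inputs counterclockwise, starting from the output.

### B. An inequality for cooperative networks

Choose a low and a high value for each of five inputs. For $S\subseteq\{1,\dots,5\}$, write $N(S)$ for the result when exactly the inputs in $S$ are high. Any further inputs are held fixed and count as references.

**Theorem 1.** *In every planar cooperative network, any asymptotically stable steady states for the five settings below satisfy*

$$N(\{3\})\le N(\{2,4\})\qquad\text{or}\qquad N(\{1,3,5\})\ge\min\big\{N(\{1,4\}),\,N(\{2,5\})\big\}. \tag{2}$$

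Monotonicity alone does not imply this, since none of the compared sets contains another. The monotone polynomial

$$f(x)=x_1x_4+x_2x_5+\tfrac12x_3$$

takes the values $0,\frac12,\frac12,1,1$ at the indicator vectors of $\{2,4\},\{3\},\{1,3,5\},\{1,4\},\{2,5\}$. It violates both alternatives by $1/2$.

**Corollary 2.** *Every planar cooperative network with five inputs has $\sup_{[0,1]^5}|N-f|\ge1/4$. For each $d\ge5$ there is also a continuous monotone function on $[0,1]^d$ for which this error bound holds however its variables are assigned to the input contacts.*

*Proof sketch.* At each contact, sort the five steady states by their potential there. Going around the boundary, these orders trace out a braid. We show that the braid extends over the disc with only positive collisions between strands. If Eq. (2) fails, the strands $\{1,3,5\}$ and $\{2,4\}$ collide exactly twice. Each of the other three strands singles out one of these two collisions, so two strands single out the same one. The winding number of a cross-ratio excludes this. The full proofs are in Appendices A and B.

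## III. Limits of the obstruction

### A. Few inputs, or a few NDC channels

The next result uses freely designed transport laws. We do not claim it for a particular material platform.

**Theorem 3.** *Let $g:[0,1]^d\to\mathbb R$ be continuous and let $\delta>0$. There is a planar network with a unique, globally stable steady state for each input and with $\sup|N-g|<\delta$, which has*

1. *no NDC channel, if $g$ is monotone and $d\le3$;*
2. *at most $d$ NDC channels, for arbitrary $g$ and $d$.*

The proof is in Appendix C. The number of NDC channels in the second part does not depend on the accuracy.

### B. An interior reference

A reference inside the disc acts as a sink, and destroys the stream function on which our proof relies. Theorem 1 really does need this to be excluded.

**Proposition 4.** *There is a cooperative network without crossings that violates Eq. (2), in which one reference lies inside the disc and all other contacts lie on the boundary. It has seven unclamped nodes, and its five steady states are globally stable.*

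The network is given in Appendix D.

## IV. Conclusions

Monotonicity is not the only limit on cooperative thermodynamic networks. On a single layer with boundary contacts, charge conservation imposes a further constraint, which excludes a quadratic polynomial of five variables. It applies in particular to such layouts of fixed-level quantum dots or uninhibited enzymes, and neither training nor added size can overcome it. With freely designed laws, $d$ NDC channels restore universality in the same geometry.

Three questions remain open. We do not know whether planar cooperative networks approximate every monotone function of four inputs, whether interior references make them universal for monotone functions, or whether the number of NDC channels in Theorem 3 must grow with $d$.

# Supplementary Information

## Appendix A: Steady states as braids

### 1. Setting and statement

Fix a planar cooperative network with $d\ge1$ inputs. Fix also $n$ input settings, each with an asymptotically stable steady state. We call these the *states*, and we choose a ranking of them to break ties. Let $\pi_i$ list the states by increasing value of input $i$, with ties broken by this ranking.

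Given a further linear order $\pi_o$, we define a loop of $n$ distinct points in $\mathbb C$. Place the points on the real axis and take them through the orders

$$\pi_1\to\pi_2\to\dots\to\pi_d\to\pi_o\to\pi_1 .$$

Each arrow is carried out by a sequence of swaps of neighbouring points, in which no pair is swapped twice. Each swap is a half-turn. It is counterclockwise on the arrows between inputs, and clockwise on the two arrows at $\pi_o$. We call any such loop a *boundary braid*.

**Lemma 1.** *There is an order $\pi_o$, consistent with all strict inequalities between the output potentials, with the following property. Every boundary braid extends to a continuous map $Z=(Z_p)_p$ from the disc to $\mathbb C^n$ such that, for $p\ne q$, the function $Z_p-Z_q$ has finitely many zeros, all of index $+1$.*

In particular, the number of zeros of $Z_p-Z_q$ is half the signed number of swaps of $p$ with $q$, where counterclockwise swaps count positively.

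### 2. Proof

For an ordered pair of states $(p,q)$, let $\Delta$ denote the value of a quantity in state $p$ minus its value in state $q$.

**Step 1: Removing the references.** The nodes $o,1,\dots,d$ divide the boundary into arcs, each of which has an input as an endpoint. Slide the references on each arc into such an input. For each channel that is moved, keep the current as the same function of the potential at its other end. This law ignores the input and is still cooperative. Delete channels with two clamped ends. The dynamics and the planarity are unchanged.

The output is now joined by a path to some input. Otherwise its component would conserve its total charge and could not have an asymptotically stable state. Hence the two boundary arcs at $o$ belong to different faces. Call them $F_-$, between $d$ and $o$, and $F_+$, between $o$ and $1$.

**Step 2: Making the inequalities strict.** Add $\varepsilon(\mu_\alpha-\mu_\beta)$ to every law, and let a current $\varepsilon\mu_o$ leak from the output to the exterior. An asymptotically stable equilibrium of a locally Lipschitz vector field is isolated and has Brouwer index $\pm1$ [14]. For small $\varepsilon>0$, each state therefore has a nearby steady state of the modified network. We use these from now on. Strict inequalities between the outputs are preserved.

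Next, add $\eta\cdot\operatorname{rank}(p)$ to all potentials of state $p$, leaving the currents unchanged. For small $\eta>0$, the $n$ potentials at each node are distinct and their order does not depend on $\eta$. At input $i$ this order is $\pi_i$. Let $\pi_o$ be the order at the output.

Suppose that $\Delta\mu_\alpha>0>\Delta\mu_\beta$ on a channel. Before the shift we had $\Delta\mu_\alpha\ge0\ge\Delta\mu_\beta$, and the shift did not change $\Delta\mu_\alpha-\Delta\mu_\beta$. Cooperativity gives

$$\Delta I_{\alpha\beta}\ge\varepsilon(\Delta\mu_\alpha-\Delta\mu_\beta)>0. \tag{A1}$$

**Step 3: The stream function.** Current is conserved at every interior node. For each state there is thus a function $\psi$ on the faces such that

$$\psi(\text{right face})-\psi(\text{left face})=I_{\alpha\beta}$$

for every channel traversed from $\alpha$ to $\beta$. The net current into $o$ equals the leak. We fix the additive constant so that $\psi(F_\mp)=\pm\varepsilon\mu_o/2$, with the unshifted value of $\mu_o$.

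Replace this value by the shifted one. Perturb $\psi$ slightly on the other faces, so that the $n$ values on each face are distinct. If $\eta$ and these perturbations are small, Eq. (A1) gives

$$\Delta\mu_\alpha>0>\Delta\mu_\beta\quad\Longrightarrow\quad\Delta\psi(\text{right})>\Delta\psi(\text{left}). \tag{A2}$$

For each $i<d$, draw an auxiliary edge from input $i$ to input $i+1$, just inside the boundary. It cuts off a thin face $F_i$ on its right. Define $\psi(F_i)$ as the value on its left plus $M(\mu_i-\mu_{i+1})$, with $M$ large. Then Eq. (A2) holds on the auxiliary edges too, and the values on $F_i$ are distinct. Moreover, $\Delta\psi(F_i)>0$ whenever $\Delta\mu_i>0>\Delta\mu_{i+1}$.

**Step 4: Filling the disc.** Thicken each node to a small disc, or a half-disc at the boundary, and each edge to a thin rectangle. Define $Z=U+iV$ as follows.

- The real part $U$ equals the vector of potentials on each node disc. It is affine along each rectangle and constant across it. It is extended continuously over the faces.
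- The imaginary part $V$ equals the vector of stream values on each face. It is affine across each rectangle and constant along it. It is extended continuously over the node discs.

The difference $Z_p-Z_q$ cannot vanish on a node disc, where its real part is nonzero. It cannot vanish on a face, where its imaginary part is nonzero.

On a rectangle it has at most one zero. If there is one, orient the edge so that $\Delta\mu_\alpha>0>\Delta\mu_\beta$. Use positively oriented coordinates $(s,t)$, with $s$ running from $\alpha$ to $\beta$ and $t$ from right to left. Then $\partial_s\Delta U<0$, and $\partial_t\Delta V<0$ by Eq. (A2). The other two partial derivatives vanish. The Jacobian is positive, so the zero has index $+1$.

**Step 5: Identifying the boundary loop.** Along a face, the imaginary parts are constant and distinct. We may therefore deform the path of the real parts freely, with fixed endpoints, without causing a collision. In particular we can make it follow any prescribed sequence of swaps. At the nodes and between swaps the real parts are distinct, so there we may lower all points to the real axis.

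A swap in which $\Delta U$ passes from positive to negative is counterclockwise exactly when $\Delta\psi>0$. On $F_i$ this holds by Step 3. On $F_-$ such a swap ends with $\Delta\mu_o<0$, and on $F_+$ it starts with $\Delta\mu_o>0$. In both of these cases $\Delta\psi<0$, and the swap is clockwise.

The boundary loop is therefore homotopic, without collisions, to the given boundary braid. Attaching this homotopy as a collar completes the proof. ∎

## Appendix B: Proof of Theorem 1 and Corollary 2

### 1. The five-strand braid

Name the states

$$a=\{1,4\},\quad b=\{2,5\},\quad c=\{3\},\quad u=\{1,3,5\},\quad v=\{2,4\},$$

and rank them $c<a<b<v<u$. From lowest to highest, the input orders are

$$\pi_1=cbvau,\quad\pi_2=caubv,\quad\pi_3=abvcu,\quad\pi_4=cbuav,\quad\pi_5=cavbu .$$

Suppose that Eq. (2) fails, and apply Lemma 1. In $\pi_o$ we then have $v<c$, $u<a$ and $u<b$. We also have $c<u$. Indeed, $c$ precedes $u$ at every input, so the opposite order at $o$ would give $Z_c-Z_u$ a negative number of zeros. Hence $\pi_o$ is $vcuab$ or $vcuba$.

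In both cases the following word, read from left to right and top to bottom, is a boundary braid.

| Part | Swaps | Sense |
|---|---|---|
| $\pi_1\to\pi_2$ | $(av)\ [(uv)(ab)]\ (bu)$ | $+$ |
| $\pi_2\to\pi_3$ | $(bu)\ [(uv)(ac)(bc)]\ (cv)$ | $+$ |
| $\pi_3\to\pi_4$ | $(cv)\ [(uv)(bc)(ac)(ab)]\ (au)$ | $+$ |
| $\pi_4\to\pi_5$ | $(au)\ [(uv)(ab)]\ (bv)$ | $+$ |
| $\pi_5\to\pi_o\to\pi_1$ | $(av)(cv)(bu)(au)(ab)(bu)(au)(cv)(bv)$ | $-$ |

For $p\in\{a,b,c\}$, the signed number of swaps of $p$ with $u$ is zero, and so is that of $p$ with $v$. Thus $Z_p-Z_u$ and $Z_p-Z_v$ have no zeros. The pair $(u,v)$ has four positive swaps, so $Z_u-Z_v$ has exactly two zeros. Call them $\zeta$ and $\zeta'$.

Since the disc is simply connected, there are continuous logarithms

$$L_p=\log\frac{Z_p-Z_v}{Z_p-Z_u},\qquad h_p=\frac{\operatorname{Im}L_p}{\pi},\qquad p\in\{a,b,c\}.$$

Between swaps all points are real, so each $h_p$ is an integer. A positive swap of $p$ with $v$ raises $h_p$ by one, and a positive swap of $p$ with $u$ lowers it by one. Negative swaps do the opposite.

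Choose the branches so that $(h_a,h_b,h_c)=(1,0,0)$ at $\pi_1$. Along the positive part of the braid this triple takes the values

$$\begin{aligned}&(1,0,0),\ \mathbf{(2,0,0)},\ (2,-1,0),\ \mathbf{(2,-2,0)},\ (2,-2,1),\\&\mathbf{(2,-2,2)},\ (1,-2,2),\ \mathbf{(0,-2,2)},\ (0,-1,2).\end{aligned} \tag{B1}$$

The four bracketed groups of swaps occur at the four bold entries. Along the negative part the triple continues as

$$\begin{aligned}&(0,-1,2),\ (-1,-1,2),\ (-1,-1,1),\ (-1,0,1),\ (0,0,1),\\&(0,1,1),\ (1,1,1),\ (1,1,0),\ (1,0,0),\end{aligned} \tag{B2}$$

with the swap $(ab)$ at $(0,0,1)$.

### 2. A counting rule

Let $\Lambda$ be either $L_p$ or the logarithm of a cross-ratio, $L_p-L_q$. Call $\operatorname{Im}\Lambda/\pi$ its *height*. Call a swap *diagonal* for $\Lambda$ if it is $(uv)$ or, in the second case, $(pq)$.

**Lemma 2.** *Let $H$ be an even integer. Let $D$ be the signed number of diagonal swaps made at height $H$. Let $S$ be the signed number of swaps that change the height to or from $H$. Then the equation $\Lambda=i\pi H$ has finitely many solutions in the disc, each of positive index, and their indices sum to*

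$$\frac D2-\frac S4 .$$

*Proof.* We have

$$e^{L_p}-1=\frac{Z_u-Z_v}{Z_p-Z_u},\qquad e^{L_p-L_q}-1=\frac{(Z_u-Z_v)(Z_q-Z_p)}{(Z_p-Z_u)(Z_q-Z_v)} .$$

The denominators do not vanish. By Lemma 1, the solutions are therefore finite in number and have positive index. Their indices sum to the winding number of the boundary values of $\Lambda$ around $i\pi H$.

To compute this number, forget the strands that do not enter $\Lambda$. Before each swap, bring the two points very close together. Between swaps, $\Lambda$ moves along a horizontal line. If the height of this line is $H$, then $\Lambda$ stays on one side of $i\pi H$. Otherwise we insert a horizontal excursion to the imaginary axis and back, and measure angles from that axis. There are three cases.

- During a diagonal swap, $e^\Lambda-1$ is small and makes a half-turn in the sense of the swap. At height $H$ this contributes $\pm1/2$. At any other height it contributes nothing.
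- A swap between two heights different from $H$ keeps $\Lambda$ entirely above or entirely below the line of height $H$. It contributes nothing.
- Consider a positive swap that changes the height to or from $H$. If the swapped pair appears in the numerator of $e^\Lambda$, then $\Lambda$ moves up, far to the left of $i\pi H$. If the pair appears in the denominator, then $\Lambda$ moves down, far to the right. Either way the contribution is a clockwise quarter-turn, $-1/4$. A negative swap contributes $+1/4$.

Summing the contributions gives the formula. ∎

### 3. Proof of Theorem 1

Reading $D$ and $S$ from the braid word and from Eqs. (B1) and (B2), we obtain the following table.

| $\Lambda$ | $H$ | $D$ | $S$ | $D/2-S/4$ |
|---|---|---|---|---|
| $L_a$ | $2$ | $3$ | $2$ | $1$ |
| $L_a$ | $0$ | $1$ | $1-3$ | $1$ |
| $L_b$ | $0$ | $1$ | $1-3$ | $1$ |
| $L_b$ | $-2$ | $3$ | $2$ | $1$ |
| $L_c$ | $2$ | $2$ | $1-1$ | $1$ |
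| $L_c$ | $0$ | $2$ | $1-1$ | $1$ |
| $L_a-L_b$ | $2$ | $4$ | $4$ | $1$ |
| $L_a-L_c$ | $0$ | $2$ | $2-2$ | $1$ |
| $L_b-L_c$ | $-2$ | $2$ | $2-2$ | $1$ |

In every row, the equation $\Lambda=i\pi H$ therefore has exactly one solution.

The function $L_p$ takes a value in $2\pi i\mathbb Z$ exactly at $\zeta$ and $\zeta'$. By the first six rows, at these two points $h_a$ takes the values $2$ and $0$, $h_b$ takes the values $0$ and $-2$, and $h_c$ takes the values $2$ and $0$, each in some order.

Two of these three functions take their larger value at the same point. Their difference then has the same value at $\zeta$ and at $\zeta'$. Hence one of the equations

$$L_a-L_b=2\pi i,\qquad L_a-L_c=0,\qquad L_b-L_c=-2\pi i$$

has two distinct solutions. This contradicts the last three rows. ∎

### 4. Proof of Corollary 2

An error below $1/4$ for $f$ would violate both alternatives in Eq. (2). This proves the first claim.

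For the second, put $\ell_i=i/6$, $w=1/18$ and $\kappa(t)=\min\{1,\max\{0,t\}\}$. With $z_i=(x_i-\ell_i)/w$, define

$$g(x)=f\big(\kappa(z_1),\dots,\kappa(z_5)\big)\prod_{i=1}^5\kappa(1+z_i),\qquad G(x)=\sum_{\sigma\in S_5}g(x_{\sigma(1)},\dots,x_{\sigma(5)}).$$

The function $G$ is continuous, monotone and symmetric.

Let $x$ lie in the box $\prod_i[\ell_i,\ell_i+w]$. If $\sigma$ is not the identity, then $\sigma(i)<i$ for some $i$. This gives $x_{\sigma(i)}<\ell_i-w$, so the term for $\sigma$ vanishes. Hence $G(x)=f(z)$ on the box.

By symmetry, we may number the five variables in the order in which their contacts appear. Theorem 1, with low values $\ell_i$ and high values $\ell_i+w$, then gives the bound. For $d>5$, use the same function and hold the other inputs fixed. ∎

## Appendix C: Proof of Theorem 3

### 1. From circuits to networks

A *planar circuit* is an acyclic circuit drawn in the disc without crossings, with its inputs and its output on the boundary. Its gates are Lipschitz functions $\gamma(s,t)$ on $\mathbb R^2$ that are nondecreasing in $t$. A gate is *monotone* if it is also nondecreasing in $s$. Both arguments may come from the same node.

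The next lemma uses the weak-coupling idea of Refs. [1, 2].

**Lemma 3.** *A planar circuit with $k$ non-monotone gates can be approximated uniformly on $[0,1]^d$ by planar networks with at most $k$ NDC channels and a unique, globally stable steady state.*

*Proof.* Mollify each gate and add a small positive multiple of $t$. This changes the output arbitrarily little. Each gate $\gamma_j$ is now smooth with bounded first derivatives, and $\partial_t\gamma_j$ is bounded below by a positive constant.

Define $\phi_j(s,y)$ by $\gamma_j(s,\phi_j(s,y))=y$. It has bounded first derivatives, and $\partial_y\phi_j$ is bounded below by a positive constant. If the gate is monotone, then $\partial_s\phi_j\le0$.

Number the gates in topological order and make gate $j$ a node of capacity $\varepsilon^j$. If its arguments come from nodes $\alpha$ and $\beta$, give its two incoming wires the laws

$$I_{\alpha j}=-\varepsilon^j\phi_j(\mu_\alpha,\mu_j),\qquad I_{\beta j}=\varepsilon^j\mu_\beta .$$

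The second law is cooperative, and so is the first when the gate is monotone. Equation (1) becomes

$$\dot\mu_j=\mu_\beta-\phi_j(\mu_\alpha,\mu_j)+\varepsilon E_j(\mu).$$

The terms $E_j$ come from the outgoing wires. They are Lipschitz and locally bounded, uniformly in $\varepsilon\le1$.

At $\varepsilon=0$ the steady state is the evaluation of the circuit. The Jacobian is then triangular and bounded, with a uniformly negative diagonal. The flow is therefore a contraction in a suitably weighted maximum norm, and it remains one for small $\varepsilon$. Its unique steady state tends to the circuit values as $\varepsilon\to0$, uniformly in $x$. ∎

### 2. Three inputs without NDC

We may take $d=3$. Identify a fine grid in the cube with $\{0,\dots,M\}^3$. After an increasing affine change and rounding, $g$ becomes a monotone integer-valued function $T$ on this grid, with $T\ge M$. It suffices to compute $T$ on the grid with a planar monotone circuit. Monotonicity and the uniform continuity of $g$ then control the error between grid points. Gates are extended off their grids by multilinear interpolation, after clamping the arguments to the grid range.

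Run one wire $y$, initially equal to $x_2$, up the middle of the disc. Keep $x_1$ on its left and $x_3$ on its right. For integers $r,s,t$, define the *move*

$$y\mapsto\begin{cases}\max\{y,t+1\}&\text{if }x_1\ge r,\ x_3\ge s\text{ and }y\ge t,\\ y&\text{otherwise.}\end{cases}$$

Dropping the condition on $x_3$ gives a monotone gate of $(x_1,y)$. Dropping the condition on $x_1$ gives a monotone gate of $(y,x_3)$. The move is the minimum of these two gates, so it can be drawn without crossings.

Proceed in stages $k=M,M-1,\dots,0$. In stage $k$, for $t=k,k+1,\dots,\max T$ in turn, apply all moves $(r,s,t)$ with $T(r,k,s)>t$.

Consider an input with $x_2=j$. Stages $k>j$ do nothing, because $y=j<t$. Stage $j$ raises $y$ one step at a time, exactly to $T(x)$. In stages $k<j$, any triggered move has $t+1\le T(r,k,s)\le T(x)$ and has no effect. The circuit thus computes $T$, and Lemma 3 proves the first part.

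### 3. Any number of inputs with $d$ NDC channels

Using $d$ copies of the gate $\gamma(s,t)=t-2s$, form the row of wires

$$(y_1,\dots,y_{2d})=(x_1,-x_1,\dots,x_d,-x_d).$$

Their sum is zero. All remaining gates will be monotone.

A *round* applies the steps

$$(y_j,y_{j+1})\mapsto\big(y_j+t_jy_{j+1},\ (1-t_j)y_{j+1}\big),\qquad j=2d-1,\dots,1,$$

with parameters $t_j\in(0,1)$. Each step is planar, monotone and invertible, and it preserves the sum of the wires. In terms of the wires before the round, the first wire becomes

$$y_1+t_1y_2+t_1t_2y_3+\cdots .$$

As the parameters vary, the nonzero multiples of this form fill an open set of linear forms on $\mathbb R^{2d}$. Before every round, the row of wires is an injective linear function of $x$. Up to scale, we can therefore choose the first wire after round $r$, say $\lambda_r(x)$, from a nonempty open set of linear forms on $\mathbb R^d$.

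We now use the standard ridge-function argument [15]. Approximate $g$ by a polynomial $P$ of degree $K\ge1$. The $K$-th powers of the forms in any nonempty open set span the homogeneous polynomials of degree $K$. Indeed, a linear functional that annihilates them defines a polynomial in the coefficients of the form that vanishes on an open set.

We can thus choose finitely many rounds, each enlarging the span, until the powers $\lambda_r^K$ span that space. Differentiation gives the same statement in every lower degree. Hence

$$P(x)=\sum_r\varphi_r(\lambda_r(x))\qquad\text{on }[0,1]^d,$$

where the $\varphi_r$ may be taken smooth and compactly supported.

After round $r$, insert the gate $y_1\mapsto y_1+\eta\varphi_r(y_1)$. It is monotone for small $\eta>0$. At the end, add up the wires and divide by $\eta$. Only the inserted gates change the sum, so the result is

$$\sum_r\varphi_r\big(\lambda_r(x)+O(\eta)\big)=P(x)+O(\eta),$$

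uniformly in $x$. Lemma 3 proves the second part. ∎

## Appendix D: Proof of Proposition 4

Let $\sigma(t)=\min\{t,1\}$, $\tau(t)=\max\{t-1,0\}$ and $(k_1,\dots,k_5)=(3,1,\frac14,1,3)$. Take a wheel with hub $h$ and rim $o,r_1,\dots,r_5$. We write each node's name for its potential. The channels are as follows.

| Channel | Current |
|---|---|
| neighbouring rim nodes $\alpha\to\beta$ | $\tau(\alpha)-\tau(\beta)$ |
| input $i\to r_i$ | $k_ix_i$ |
| $r_i\to h$, for $i$ odd | $k_i\sigma(r_i)$ |
| $h\to r_i$, for $i$ even | $\sigma(h)$ |
| $r_i\to$ boundary reference, for $i$ even | $\sigma(r_i)$ |
| $h\to o$ | $\sigma(h)/4$ |
| $o\to$ boundary reference | $\sigma(o)/4+\tau(o)$ |
| $h\to$ interior reference | $\tau(h)$ |

All channels are cooperative, and none cross. With low value $0$ and high value $1$, substitution confirms the following steady states.

| High inputs | $(r_1,\dots,r_5)$ | $h$ | $o$ |
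|---|---|---|---|
| $\{2,4\}$ | $(0,1,0,1,0)$ | $0$ | $0$ |
| $\{3\}$ | $(0,\frac19,1,\frac19,0)$ | $\frac19$ | $\frac19$ |
| $\{1,3,5\}$ | $(1,1,1,1,1)$ | $5$ | $1$ |
| $\{1,4\}$ | $(\frac{50}{44},\frac{54}{44},\frac{58}{44},\frac{73}{44},\frac{31}{132})$ | $\frac{119}{44}$ | $\frac{23}{22}$ |

The state for $\{2,5\}$ is the mirror image of the last one. Both alternatives in Eq. (2) fail.

For stability, take unit capacities. Give the nodes $(o,r_1,\dots,r_5,h)$ the weights

$$w=(100,130,132,133,132,130,129).$$

The dynamics has the form $\dot\mu=A\,\sigma(\mu)+B\,\tau(\mu)+\text{const}$, where $A$ and $B$ have nonnegative off-diagonal entries. The table of channels gives

$$w^\top A=-(25,\,3,\,132,\,1,\,132,\,3,\,\tfrac54),\qquad w^\top B=-(40,\,28,\,1,\,2,\,1,\,28,\,129).$$

Every entry is at most $-1$. The functions $\sigma$ and $\tau$ are nondecreasing and sum to the identity. Hence $W=\sum_\alpha w_\alpha|\mu_\alpha-\mu_\alpha^\star|$ satisfies

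$$\dot W\le-\sum_\alpha|\mu_\alpha-\mu_\alpha^\star|\le-\frac{W}{133}$$

almost everywhere, and each steady state is globally stable. ∎
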